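# The coherent quantum low-rank approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-$R$ approximation of a known quantum state $\rho$ has a closed form. We determine the cost of physically producing it when $\rho$ is unknown. Let $p$ be the sum of the $R$ largest eigenvalues of $\rho$. We construct a channel that turns $n=O(m/p+R^2/\varepsilon^2)$ copies of $\rho$ into $m$ independent copies of one random state of rank at most $R$, whose trace distance and fidelity to $\rho$ are on average within $\varepsilon$ of optimal. The joint error on all $m$ copies is $e^{-\sqrt n}$. The bound does not depend on the dimension and needs no spectral gap. Both terms are necessary, and the coefficient of $m/p$ can be brought arbitrarily close to the optimal value 1. We also find the optimal production rate of the Hilbert-Schmidt approximation, which is in general lower. As an application, any algorithm for low-rank states or their purifications can be run on the principal components of an arbitrary state.

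## I. Introduction

Replacing a matrix by its leading principal components is a basic way to denoise and compress data [1]. Ezzell, Holmes and Coles [2] posed this problem for density matrices and solved it for the Hilbert-Schmidt and trace distances. Johnston and Li [3] extended the solution to all unitary similarity invariant norms.

The motivation in Ref. [2] was operational: to perform principal component analysis (PCA) on a quantum computer, and to store a mixed state through a purification with only $\log R$ ancilla qubits. For these purposes a formula is not enough. One holds copies of an unknown $\rho$ and needs copies of its approximation. The variational approach of Refs. [2, 4] has no worst-case guarantee. Tomography has one, but it uses $O(Rd/\varepsilon^2)$ copies in dimension $d$ [5], which is exponential in the number of qubits.

Here we solve the operational problem. The number of copies of $\rho$ needed to produce $m$ copies of an $\varepsilon$-optimal rank-$R$ approximation is

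$$n=\Theta\!\left(\frac mp+\frac{R^2}{\varepsilon^2}\right),\tag{1}$$

where $p$ is the weight of the $R$ principal components. Someone who knew the principal subspace would project each copy onto it and consume $m/p$ copies. We match this with leading constant arbitrarily close to 1. Not knowing the subspace therefore costs essentially only an additive overhead, independent of $m$ and $d$.

The best understood case so far is $R=1$, known as purity amplification [8]. Given a gap $g$ below the top eigenvalue, $O(m/(\delta g^2))$ copies yield $m$ copies of the top eigenvector with error $\delta$ [9, 10]. At a linear rate this error does not vanish [9]. For larger ranks, density matrix exponentiation [7] gives dimension-free spectral filters, but consumes many copies per filtered copy. The closest result we know is by Utsumi, Rizzo, Takagi and Leone [11], whose universal compression channel acts on selected copies approximately as a spectral truncation at a random threshold. To our knowledge, neither the optimal yield nor the optimal overhead was known for any $R$. Random purification [12] and random dimension reduction [14] lose no copies, but their guarantees assume exactly low rank. Robustness to approximately low rank is listed as an open question in Ref. [14].

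We build on Keyl's measurement [15], on its analysis by O'Donnell and Wright [5, 6], and on the observation of Pelecanos, Spilecki, Tang and Wright [13] that $n$ copies can be "quasi-purified" with ancillas of dimension $O(\sqrt n)$. A quasi-purification need not be a mixture of tensor powers. Our main technical result is that filtering it with a suitable Gaussian matrix restores this structure. The filter is reminiscent of the Gaussian sketches of randomized linear algebra [16].

## II. Background: Low-rank approximation and Schur sampling

Write $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ with $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi_R$ project onto $e_1,\dots,e_R$, and put $\tau_R=\Pi_R\rho\Pi_R$ and $p=\operatorname{Tr}\tau_R$. We use $D_T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. If $\sigma$ is supported in a rank-$R$ projector $P$, then

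$$1-D_T(\rho,\sigma)\le\operatorname{Tr}P\rho,\qquad F(\rho,\sigma)\le\operatorname{Tr}P\rho,\qquad F(\rho,\sigma)\le R\operatorname{Tr}\rho\sigma.\tag{2}$$

The first bound follows by measuring $P$, and the others from the Cauchy-Schwarz inequality. So the optimal values are $D_T=1-p$ and $F=p$, both attained by $\tau_R/p$. The Hilbert-Schmidt optimum is $\tau_R+\frac{1-p}R\Pi_R$ [2].

For a Young diagram $\kappa$, let $\kappa_i$ be its row lengths, $\ell(\kappa)$ its number of rows and $H_\kappa$ the product of its hook lengths. Let $(\pi_\kappa,V_\kappa)$ be the corresponding irreducible representation of the general linear group, with character $s_\kappa$. Let $P_\kappa$ project onto its isotypic component in a tensor power. If $V_\mu$ occurs in $V_\kappa\otimes V_\zeta$, then $\kappa,\zeta\subseteq\mu$ and $\ell(\mu)\le\ell(\kappa)+\ell(\zeta)$. Restricting $V_\mu$ to the group of a subspace gives only diagrams contained in $\mu$.

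For $Z\ge0$, the state
$$\mathcal P(Z)=e^{-\operatorname{Tr}Z}\bigoplus_k Z^{\otimes k}/k!$$
consists of a Poisson number of copies of $Z/\operatorname{Tr}Z$. We need four known facts.

**(a)** Measuring $\{P_\kappa\}$ on $\mathcal P(Z)$ gives $\kappa$ with probability $e^{-\operatorname{Tr}Z}s_\kappa(Z)/H_\kappa$. By the Robinson-Schensted-Knuth correspondence, $\ell(\kappa)$ is distributed as the length of the longest strictly decreasing subsequence of a random word. A union bound gives $\Pr[\ell(\kappa)\ge k]\le(\operatorname{Tr}Z)^k/k!^2$.

**(b)** The same measurement on $\rho^{\otimes\nu}$ satisfies $|\mathbb E\kappa_j-\lambda_j\nu|\le2\sqrt\nu$ [6, Theorem 1.4].

**(c)** Let $\kappa+\square_j$ be $\kappa$ with a box added to row $j$. Put $q_j=s_{\kappa+\square_j}(\rho)/s_\kappa(\rho)$, or $q_j=0$ if $\kappa+\square_j$ is not a diagram. Then $q_1+\dots+q_R\ge p$ [5, Proposition 2.1].

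**(d)** If $P$ is a Haar-random projector of rank at least $\ell(\kappa)$, Schur's lemma shows that $\pi_\kappa(\rho)$ is a positive multiple of $\mathbb E\,\pi_\kappa(\sqrt\rho P\sqrt\rho)$.

Throughout, $C,C_0,C_1$ denote absolute constants, and $X_+$ is the positive part of a Hermitian $X$.

## III. Coherent quantum low-rank approximation problem

### A. General set-up

Let $\Lambda$ be a channel from $n$ to $m$ copies of $\mathbb C^d$. We say that it solves the *coherent quantum low-rank approximation problem* for $\rho$, with accuracy $\varepsilon$ and error $\delta$, if there is a random state $\sigma$ of rank at most $R$ such that

$$D_T\big(\Lambda(\rho^{\otimes n}),\,\mathbb E\,\sigma^{\otimes m}\big)\le\delta,\tag{3}$$

$$\mathbb E\,D_T(\rho,\sigma)\le1-p+\varepsilon,\qquad\mathbb E\,F(\rho,\sigma)\ge p-\varepsilon.\tag{4}$$

The same $\sigma$ appears in all $m$ factors, so a subsequent algorithm sees independent copies of one low-rank state. We let $\sigma$ be random because, without a gap, the optimum is neither unique nor continuous in $\rho$.

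Fix $0<\beta\le1/10$, assume $R\le\sqrt n$, and set

$$N=\beta n,\quad M=(1-2\beta)n,\quad t=1-3\beta,$$
$$L=\lceil5\sqrt n\rceil,\quad d_0=5L,\quad\Delta=C_1\sqrt n/\beta^3,$$

with $C_1$ sufficiently large. In particular $\Delta\ge d_0$. By enlarging the space we may assume $d\ge d_0$.

**A Gaussian form of Keyl's measurement.** Let $G$ be a matrix whose columns $g_1,g_2,\dots$ are independent standard complex Gaussian vectors in a Hilbert space $K$. Write $\int_KdG$ for the average over $G$, and $G_R$ for its first $R$ columns. Wick's formula gives

$$\int_KdG\;\pi_\kappa(G)|v\rangle\langle v|\pi_\kappa(G)^\dagger=H_\kappa\|v\|^2\,I.\tag{5}$$

Let $v_\kappa$ be the unit highest-weight vector. On the $\kappa$-isotypic component of $K^{\otimes\nu}$, define

$$E_\kappa(G)=H_\kappa^{-1}\,\pi_\kappa(G)|v_\kappa\rangle\langle v_\kappa|\pi_\kappa(G)^\dagger\otimes I.$$

By (5), $\int_KdG\,E_\kappa(G)=P_\kappa$, so these operators form a measurement with outcome $(\kappa,G)$. To each outcome we attach the filter

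$$B=t\sum_{i=1}^R\frac{g_ig_i^\dagger}{\kappa_i+\Delta}.\tag{6}$$

**The channel.** Draw independent Poisson numbers with means $N$ and $M$, and abort if their sum $\nu$ exceeds $n$. Set aside that many *probe* and *source* copies, respectively. For a subset $S$ of the source copies, with complement $S^c$, and for $K=\mathbb C^{d_0}$, let

$$Q_S=\sum_{\ell(\kappa)\le L}\int_KdG\;\mathbf 1[\|B\|\le1-\beta]\;E_\kappa(G)\otimes B^{\otimes S}\otimes(I-B)^{\otimes S^c},\tag{7}$$

where $E_\kappa$ acts on the probes. These operators are positive and sum to at most $I$. They commute with all $u^{\otimes\nu}$, so they act only on the permutation factors of the Schur-Weyl decomposition.

Use the same blocks to define $Q_S$ on $(\mathbb C^d)^{\otimes\nu}$, with zero on diagrams having more than $d_0$ rows. Then $Q_S$ is a linear combination of permutations, and (7) describes its restriction to $K^{\otimes\nu}$ for *every* $d_0$-dimensional subspace $K\subseteq\mathbb C^d$.

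The channel applies the instrument with Kraus operators $\sqrt{Q_S}$, completed by a failure outcome. If it obtains $S$ with $|S|\ge m$, it outputs the first $m$ copies in $S$. In all other cases it outputs $|0\rangle\langle0|^{\otimes m}$. Informally, it quasi-purifies the input, measures the probe ancillas, and filters the source ancillas with $B$.

**The random approximation.** For the analysis only, imagine measuring $\mathcal P(N\rho)$ with $E_\kappa(G)$ in the full space $K=\mathbb C^d$, and define

$$\hat\tau=\sum_{i=1}^R\frac{\sqrt\rho\,g_ig_i^\dagger\sqrt\rho}{\kappa_i+\Delta}.\tag{8}$$

We will show that the channel outputs copies of $\hat\tau/\operatorname{Tr}\hat\tau$. This is not automatic: when $d\gg n$, the corresponding filter $B$ has norm far above 1 and cannot be implemented.

### B. Trace distance and fidelity

The proof has two parts. Lemmas 1–3 show that $\hat\tau$ is nearly optimal, and Lemmas 4 and 5 show that the channel produces it. We begin with the Gram matrix of the measurement outcome.

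**Lemma 1.** *Measure any state on $K^{\otimes\nu}$ with $E_\kappa(G)$, where $\dim K=k\ge R$. Given $\kappa$, the law of $G_R^\dagger G_R$ depends only on $\kappa$ and $k$. Moreover, for all $\theta>0$,*

$$G_R^\dagger G_R\le(1+\theta)\operatorname{diag}(\kappa_i+k)+(1+1/\theta)\,\Xi^\dagger\Xi.$$

*Here $\Xi$ is an $R\times R$ matrix with $\mathbb E\|\Xi\|^2\le C_0R$. It is distributed as a function of a standard complex Gaussian vector that is 1-Lipschitz in the Hilbert-Schmidt norm.*

*Proof.* Factor the first $\max(R,\ell(\kappa))$ columns of $G$ as $UT$, with $U$ an isometry and $T$ upper triangular with positive diagonal. Under the Gaussian measure, $U$ and the entries of $T$ are independent. The entries above the diagonal are standard Gaussians, and $T_{ii}^2$ is Gamma distributed with shape $k-i+1$.

Since $v_\kappa$ has highest weight, $E_\kappa(G)=\prod_iT_{ii}^{2\kappa_i}E_\kappa(U)$. Hence the measurement preserves this independence, and its only effect on $T$ is to raise the shape of $T_{ii}^2$ to $\kappa_i+k-i+1$. Thus $T_{ii}$ is distributed as the length of a Gaussian vector of that dimension.

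Let $\Xi$ be the leading $R\times R$ block of $T-\mathbb ET$. It has the Lipschitz property. Its entries are independent, centered and uniformly subgaussian, which gives the norm bound [17, Theorem 4.4.5]. Finally, $\mathbb ET$ is diagonal with $(\mathbb ET_{ii})^2\le\kappa_i+k$, and the matrix inequality follows from $\|x+y\|^2\le(1+\theta)\|x\|^2+(1+1/\theta)\|y\|^2$. ∎

Next we show that $\hat\tau$ has nearly the optimal weight. The index shift and the use of $x\ge2-1/x$ below follow Ref. [5].

**Lemma 2.** *For the outcome used in (8),*

$$\mathbb E\operatorname{Tr}\hat\tau\ge p-\frac{2R}{\sqrt N}-\frac{R\Delta}N,\qquad\mathbb E\sum_{i=1}^R\frac{g_i^\dagger\rho g_i}{(\kappa_i+\Delta)^2}\le\frac{6R}N.$$

*Proof.* Let $\dim_i\kappa$ be the dimension of the $U(i)$ representation given by the first $i$ rows of $\kappa$. Sums containing $q_j$ run over the rows $j$ for which $\mu=\kappa+\square_j$ is a diagram. For such $j$, put $a_j^{(i)}=0$ if $i<j$, and otherwise

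$$a_j^{(i)}=\frac{H_\mu}{H_\kappa}\,\frac{\dim_i\mu}{\dim_i\kappa}.$$

We claim that

$$\mathbb E[g_i^\dagger\rho g_i\mid\kappa]=\sum_{j\le i}q_j\big(a_j^{(i)}-a_j^{(i-1)}\big).\tag{9}$$

Given $\kappa$, the density of $G$ relative to the Gaussian measure is $\langle v_\kappa|\pi_\kappa(G^\dagger\rho G)|v_\kappa\rangle/(H_\kappa s_\kappa(\rho))$. Decomposing $v_\kappa\otimes|i\rangle$ by Pieri's rule and applying (5), the left side of (9) becomes

$$\sum_jq_j\,\frac{H_\mu}{H_\kappa}\,\|P_\mu(v_\kappa\otimes|i\rangle)\|^2.$$

Let $V'$ be the irreducible $U(i)$-module generated by $v_\kappa$. Every $U(i)$-highest-weight vector of $V'\otimes\mathbb C^i$ has highest weight for the full group as well. So on $V'\otimes\mathbb C^i$, the operator $P_\mu$ is a $U(i)$-invariant projector, of rank $\dim_i\mu$ if $j\le i$ and zero otherwise. By Schur's lemma its partial trace over $\mathbb C^i$ is scalar. Hence $\sum_{b\le i}\|P_\mu(v_\kappa\otimes|b\rangle)\|^2=\dim_i\mu/\dim_i\kappa$ for $j\le i$, which proves (9).

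Put $c_j=\kappa_j-j+1$. For $i>j$, Weyl's dimension formula gives

$$\frac{a_j^{(i)}}{a_j^{(i-1)}}=1+\frac1{c_j-c_i}\ge\frac{c_j+i}{c_j+i-1}.\tag{10}$$

For large $i$, the hook-content formula gives $a_j^{(i)}=c_j+i$. Therefore $a_j^{(i)}\le c_j+i$ for all $i\ge j$. In particular, $a_j:=a_j^{(R)}\le\kappa_j+\Delta$.

For any diagram $\mu$ and $j\le R$, put $x_j=\mu_j+R-j$ and
$$w_j=\prod_{b\le R,\,b\ne j}\Big(1-\frac1{x_j-x_b}\Big)\ge0.$$
When $\mu=\kappa+\square_j$, this equals $\dim_R\kappa/\dim_R\mu$. Expanding the identity $\prod_b(1-\frac1{z-x_b})=1-\sum_j\frac{w_j}{z-x_j}$ at $z=\infty$ yields

$$\sum_jw_j=R,\qquad\sum_jw_jx_j=\mu_1+\dots+\mu_R.$$

By fact (a), $\Pr(\kappa)\,q_j/a_j=\Pr(\mu)\,w_j/N$. We sum over $\mu$ instead of $\kappa$, and use $\kappa_j\le x_j$, fact (b) and Jensen's inequality, to obtain

$$\mathbb E\sum_{j\le R}\frac{q_j}{a_j}\le\frac RN,\qquad\mathbb E\sum_{j\le R}\frac{q_j\kappa_j}{a_j}\le p+\frac{2R}{\sqrt N}.\tag{11}$$

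Since $\kappa_i\le\kappa_j$ for $i\ge j$, Eq. (9) and fact (c) give

$$\mathbb E[\operatorname{Tr}\hat\tau\mid\kappa]\ge\sum_{j\le R}\frac{q_ja_j}{\kappa_j+\Delta}\ge2p-\sum_{j\le R}\frac{q_j(\kappa_j+\Delta)}{a_j}.$$

With (11), this proves the first claim.

For the second, fix $j$ and consider $\sum_{i=j}^R(a_j^{(i)}-a_j^{(i-1)})/(\kappa_i+\Delta)^2$. The terms with $\kappa_i+\Delta\ge(\kappa_j+\Delta)/2$ contribute at most $4a_j/(\kappa_j+\Delta)^2\le4/a_j$. In every other term $c_j-c_i\ge(\kappa_j+\Delta)/2$, so the numerator is at most 2 by (10). These terms contribute at most $2R/\Delta^2\le2R/N$. Now use $\sum_jq_j=1$ and (11). ∎

The ideal truncation satisfies $\tau_R\le\rho$. The next lemma shows that $\hat\tau$ almost does.

**Lemma 3.** $\mathbb E\operatorname{Tr}(\hat\tau-\rho)_+\le CR/\sqrt N$.

*Proof.* Condition on $\kappa$ and put $k=\max(R,\ell(\kappa))$. By fact (d), the measured state is a mixture of states supported on tensor powers of $k$-dimensional subspaces $K$. Condition on $K$ too, and split $G=G'+G''$ along $K\oplus K^\perp$. Then $G''$ is standard Gaussian on $K^\perp$, and Lemma 1 applies to $G'$. Choosing $\theta=2\|\Xi\|^2/\Delta$ gives

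$$\Big\|\sum_{i\le R}\frac{g_i'g_i'^\dagger}{\kappa_i+\Delta}\Big\|\le\Big(1+\frac{2\|\Xi\|^2}\Delta\Big)\max\Big(1,\frac{2k}\Delta\Big)=:1+y.$$

Lemma 1 and the tail bound in fact (a) give $\mathbb Ey\le CR/\sqrt n$. Since $g_ig_i^\dagger\le g_i'g_i'^\dagger+g_ig_i''^\dagger+g_i''g_i^\dagger$,

$$\operatorname{Tr}(\hat\tau-\rho)_+\le y+2\sum_{i\le R}\frac{\|\sqrt\rho\,g_i\|\,\|\sqrt\rho\,g_i''\|}{\kappa_i+\Delta}.$$

We have $\mathbb E\|\sqrt\rho\,g_i''\|^2\le1$. By the Cauchy-Schwarz inequality and Lemma 2, the sum has mean at most $\sqrt6R/\sqrt N$. ∎

We now turn to the channel. In dimension $d_0$, the filter is a contraction except on a very rare event.

**Lemma 4.** *Measure any state with $E_\kappa(G)$, where $\dim K=d_0$, and let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$. For every $\kappa$,*

$$\mathbb E\Big[\mathbf 1[b_1>1-\beta]\,\exp\Big(\frac{5\sqrt n}\beta\sum_{b_i>1}b_i\Big)\,\Big|\,\kappa\Big]\le e^{-10\sqrt n}.$$

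*Proof.* Let $\xi_1\ge\xi_2\ge\cdots$ be the singular values of $\Xi$. Lemma 1 with $\theta=\beta$ gives $b_i\le1-2\beta+\xi_i^2/(\beta\Delta)$. So $b_i>1-\beta$ implies $\xi_i^2>\beta^2\Delta$, and $b_i>1$ implies $b_i\le\xi_i^2/(\beta^2\Delta)$.

Let $r_0=\sqrt{2C_0R}$ and $\Psi^2=\sum_i(\xi_i-r_0)_+^2$. Then $\Psi$ is the Hilbert-Schmidt distance from $\Xi$ to the operator-norm ball of radius $r_0$. It is 1-Lipschitz and vanishes with probability at least $1/2$. Gaussian concentration therefore gives $\Pr[\Psi^2>x]\le e^{-x}$.

Take $C_1\ge\max(80,8C_0)$. Then $\xi_i^2>\beta^2\Delta$ implies $\xi_i\le2(\xi_i-r_0)$. On the event $b_1>1-\beta$, it follows that $\Psi^2>\beta^2\Delta/4\ge200\sqrt n$ and that the exponent is at most $20\Psi^2/C_1\le\Psi^2/4$. The expectation is thus at most $\int_{200\sqrt n}^\infty e^{-3x/4}dx$. ∎

The following lemma is the central step. We will evaluate one expression twice, in dimension $d$ and in dimension $d_0$.

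**Lemma 5.** *Let $O$ be the subnormalized state of the copies in $S$ after the instrument, ignoring the abort for $\nu>n$. Then*

$$\|O-\mathbb E\,\mathcal P(tM\hat\tau)\|_1\le Ce^{-3\sqrt n}.$$

*Proof.* **Step 1: an auxiliary expression.** Let $\mathcal H$ be spanned by the eigenvectors with $\lambda_i>n^{-1/2}$, so that $\dim\mathcal H<\sqrt n$. Write $\rho=\rho_{\mathcal H}\oplus\rho_\perp$, and let $\chi=\mathbf 1[\|\Pi_{\mathcal H}B\Pi_{\mathcal H}\|\le1-\beta]$.

For $j\in\{1,2\}$, take the probes together with $j$ groups of source copies, each of independent Poisson size with mean $M/2$. For $j=2$ this is the input of the instrument. Write $\langle\cdot\rangle$ for the average over all these sizes, and $\nu$ for their sum.

Let $\Theta_S$ be the projector requiring that, in each group, the copies outside $S$ have a diagram with at most $L$ rows. Define

$$X_S=E_\kappa(G)\otimes B^{\otimes S}\otimes\Theta_S(I-B)^{\otimes S^c},\qquad Y_S=\sum_{\ell(\kappa)\le L}\int_{\mathbb C^d}dG\;\chi X_S,$$

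$$O_j=\Big\langle\sum_S\operatorname{Tr}_{\text{not }S}\big[\sqrt\rho^{\,\otimes\nu}\,Y_S\,\sqrt\rho^{\,\otimes\nu}\big]\Big\rangle.$$

The operators $Y_S$ are Hermitian but need not be positive.

**Step 2: evaluation in dimension $d$.** We have $\sqrt\rho B\sqrt\rho=t\hat\tau$. Summing the Poisson series in each group gives

$$O_j=\mathbb E\big[\varphi^j\,\mathcal P(jtM\hat\tau/2)\big],\tag{12}$$

where $W=M(\rho-t\hat\tau)/2$ and $\varphi$ is the real random variable

$$\varphi=\mathbf 1[\ell(\kappa)\le L]\;\chi\;e^{-\operatorname{Tr}W}\sum_{\ell(\zeta)\le L}\frac{s_\zeta(W)}{H_\zeta}.$$

For each $\kappa$, the series is dominated by a polynomial in $G$ times $\chi e^{2M\operatorname{Tr}\rho B}$. This is integrable, because $\chi=1$ implies $\operatorname{Tr}\rho B\le1+\|G_R\|_2^2/(\sqrt n\Delta)$, and $2M<\sqrt n\Delta$. So the sum and integral can be exchanged. The sum over $\kappa$ converges absolutely by the bounds in Steps 3 and 4.

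**Step 3: evaluation in dimension $d_0$.** Let $\mathcal A$ be the algebra spanned by $(I_{\mathcal H}\oplus u)^{\otimes\nu}$ for unitaries $u$ on $\mathcal H^\perp$, and let $C_\eta$ be its isotypic projectors. By invariance of the Gaussian measure, $Y_S$ commutes with $\mathcal A$.

The factors of $X_S$ are supported on diagrams with at most $L$ rows for the probes, $R$ rows for $S$, and $L$ rows for the remainder of each group. Hence $Y_SC_\eta=0$ if $\ell(\eta)>R+3L$. We may therefore restrict to $\ell(\eta)\le d_0-\dim\mathcal H$.

For such $\eta$, fact (d) gives $C_\eta\rho^{\otimes\nu}=\int\omega\,dP$, where

$$\omega=c_\eta\,C_\eta\big(\rho_{\mathcal H}\oplus\sqrt{\rho_\perp}P\sqrt{\rho_\perp}\big)^{\otimes\nu},$$

$c_\eta>0$, and $P$ is a Haar-random projector of rank $d_0-\dim\mathcal H$ on $\mathcal H^\perp$. Each $\omega$ is positive and permutation invariant. It is supported on $K^{\otimes\nu}$ for some $d_0$-dimensional $K\supseteq\mathcal H$.

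Both $\omega$ and $C_\eta\rho^{\otimes\nu}$ have the form $\varrho a$, with $\varrho=(\rho_{\mathcal H}\oplus I)^{\otimes\nu}$ and $0\le a\in\mathcal A$. Since $a$ commutes with $\varrho$ and $Y_S$, the expression $\sqrt{\varrho a}\,Y_S\sqrt{\varrho a}=\sqrt\varrho\,Y_Sa\sqrt\varrho$ is linear in $a$. Moreover, compressing $X_S$ to $K^{\otimes\nu}$ replaces $G$ by $\Pi_KG$, which is standard Gaussian on $K$ and has the same $\chi$. Therefore

$$O_j=\Big\langle\sum_\eta\int dP\sum_{\ell(\kappa)\le L}\int_KdG\;\chi\sum_S\operatorname{Tr}_{\text{not }S}\big[\sqrt\omega X_S\sqrt\omega\big]\Big\rangle.\tag{13}$$

Split this as $O_j^{\rm good}+O_j^{\rm bad}$, according to whether $\|B\|\le1-\beta$ on $K$.

In the good part $\chi=1$ and $X_S\ge0$. By (7), summing and integrating $X_S$ there gives $\Theta_SQ_S\le Q_S$. Thus $0\le O_2^{\rm good}\le O$, and $\operatorname{Tr}O_j^{\rm good}\le1$.

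On the subspace where all $\nu$ copies together have at most $L$ rows, the projectors $\Theta_S$ and the restrictions on $\kappa$ and $\eta$ have no effect. There $\sum_SQ_S\ge1-e^{-10\sqrt n}$, by Lemma 4. By fact (a), this subspace has probability at least $1-(e^2/25)^{5\sqrt n}\ge1-e^{-6\sqrt n}$. Hence

$$1-2e^{-6\sqrt n}\le\operatorname{Tr}O_j^{\rm good}\le1.\tag{14}$$

**Step 4: the bad part.** Fix $G$ with $\chi=1$. Write $B=\Phi\Phi^\dagger$, where $\Phi$ has $R$ columns, and let $\Phi_{\mathcal H}$ and $\Phi_\perp$ be its blocks along $\mathcal H$ and $\mathcal H^\perp$. Put

$$\Gamma=I-\Phi_{\mathcal H}^\dagger\Phi_{\mathcal H}\ge\beta I,\qquad J=(\Phi_\perp\Gamma^{-1}\Phi_\perp^\dagger-I)_+.$$

Then $\Phi_\perp^\dagger(I+J)^{-1}\Phi_\perp\le\Gamma$, which is equivalent to $B\le I_{\mathcal H}\oplus(I+J)$. The positive eigenvalues of $J$ are those of $\Gamma^{-1/2}(\Phi^\dagger\Phi-I)\Gamma^{-1/2}$. So its $i$th largest eigenvalue is at most $(b_i-1)_+/\beta$.

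Let $\Omega=I_{\mathcal H}\oplus(I+2J)$. Then $\pm(I-B)\le\Omega-B$, so $I-B=\sqrt{\Omega-B}\,A\,\sqrt{\Omega-B}$ for a Hermitian contraction $A$. Since $\Theta_S$ commutes with tensor powers,

$$\pm X_S\le E_\kappa(G)\otimes B^{\otimes S}\otimes(\Omega-B)^{\otimes S^c}.$$

Summing over $S$ gives

$$\sum_S\|\sqrt\omega X_S\sqrt\omega\|_1\le\operatorname{Tr}\big[\omega\,(E_\kappa(G)\otimes\Omega^{\otimes\text{source}})\big].$$

On the support of $\omega$, the source copies carry only $\mathcal H^\perp$-diagrams $\zeta\subseteq\eta$. On such a diagram, $\Omega^{\otimes\text{source}}$ acts as $\pi_\zeta(I+2J)$. If exactly $r$ of the $b_i$ exceed 1, its norm is at most

$$\prod_{i\le r}\Big(\frac{2b_i}\beta\Big)^{\eta_i}\le\exp\Big(\frac{4\sqrt n}\beta\sum_{i\le r}b_i\Big)\prod_{i\le r}\frac{\eta_i!}{(2\sqrt n)^{\eta_i}},\tag{15}$$

where we used $x^k\le k!\,e^x$. So $\|O_j^{\rm bad}\|_1$ is at most the integral of (15) over the bad event, with weight $\operatorname{Tr}[\omega(E_\kappa(G)\otimes I)]$.

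Under this weight, Lemma 1 shows that the law of the $b_i$, given $\omega$ and $\kappa$, depends only on $\kappa$. The total weight of $\eta$ is at most $e^{-\operatorname{Tr}Z}s_\eta(Z)/H_\eta$, where $Z=(N+jM/2)\rho_\perp$. Note that $\|Z\|\le\sqrt n$ and $\operatorname{Tr}Z\le n$.

Let $\zeta$ now be $\eta$ with its first $r$ rows removed. Pieri's rule gives $s_\eta(Z)\le s_\zeta(Z)\prod_{i\le r}s_{(\eta_i)}(Z)$, and comparing hooks gives $H_\eta\ge H_\zeta\prod_{i\le r}\eta_i!$. Hence

$$\mathbb E\prod_{i\le r}\frac{\eta_i!}{(2\sqrt n)^{\eta_i}}\le\Big(\sum_k\frac{s_{(k)}(Z)}{(2\sqrt n)^k}\Big)^r=\det\Big(I-\frac Z{2\sqrt n}\Big)^{-r}\le e^{r\sqrt n}.$$

Since $r\le\sum_{i\le r}b_i/\beta$, Lemma 4 bounds the contribution of each $r\in\{0,\dots,R\}$ by $e^{-10\sqrt n}$. Therefore

$$\|O_j^{\rm bad}\|_1\le(R+1)e^{-10\sqrt n}\le e^{-6\sqrt n}.\tag{16}$$

**Step 5: removing $\varphi$.** Taking traces in (12), and using (14) and (16), gives $|\mathbb E\varphi^j-1|\le3e^{-6\sqrt n}$ for both $j=1$ and $j=2$. Thus $\mathbb E(\varphi-1)^2\le9e^{-6\sqrt n}$. The Cauchy-Schwarz inequality then gives $\mathbb E|\varphi^2-1|\le Ce^{-3\sqrt n}$, which by (12) bounds $\|O_2-\mathbb E\,\mathcal P(tM\hat\tau)\|_1$. Finally, $O_2^{\rm good}\le O$ and $\operatorname{Tr}O\le1$, so (14) and (16) give $\|O-O_2\|_1\le3e^{-6\sqrt n}$. ∎

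We can now prove the main result.

**Theorem 1.** *Let $0<\varepsilon\le1$, $0<\beta\le1/10$ and $n\ge CR^2/(\beta^{10}\varepsilon^2)$. In every dimension, the channel of Sec. III A solves the coherent quantum low-rank approximation problem, with accuracy $\varepsilon$ and error $e^{-\sqrt n}$, for every $\rho$ such that*

$$m\le(1-7\beta)\,p\,n.$$

*Proof.* Given $\hat\tau$, put $\hat p=\operatorname{Tr}\hat\tau$ and draw a Poisson count with mean $tM\hat p$. Set $\sigma=\hat\tau/\hat p$ if the count is at least $m$, and $\sigma=|0\rangle\langle0|$ otherwise. The abort $\nu>n$ has probability at most $e^{-\beta^2n/2}$. So Lemma 5 gives (3) with $\delta=e^{-\sqrt n}$, once $C$ is large enough.

Let $x=\operatorname{Tr}(\hat\tau-\rho)_+$ and $y=p-\hat p+x$. Since $\hat\tau$ has rank at most $R$, we have $y\ge0$. Lemmas 2 and 3 give $\mathbb E(x+y)\le\varepsilon_0$, where $\varepsilon_0=O(R/(\beta^4\sqrt n))$. For the trace distance,

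$$D_T(\rho,\hat\tau/\hat p)=\operatorname{Tr}(\hat\tau/\hat p-\rho)_+\le(1-\hat p)_++x\le1-p+x+y.$$

For the fidelity, the Powers-Størmer inequality gives $\|\sqrt\rho\sqrt{\hat\tau}\|_1\ge\frac12(1+\hat p-\|\rho-\hat\tau\|_1)=\hat p-x\ge0$. Hence

$$F(\rho,\hat\tau/\hat p)\ge\hat p-2x=p-x-y.$$

If $y\le\beta p$, the count has mean at least $(1-6\beta)pn$. By the Markov and Chebyshev inequalities, the count falls below $m$ with probability at most $\varepsilon_0/(\beta p)+1/(\beta^2pn)$. In that case the excess loss in either measure is at most $p$. So (4) holds with accuracy $\varepsilon_0+\varepsilon_0/\beta+1/(\beta^2n)\le\varepsilon$. ∎

The channel uses no information about $\rho$, not even the value of $p$.

### C. Optimality

We now show that each term in (1) is necessary. The first expresses the fact that, in high dimension, a channel cannot increase the number of particles occupying an unknown eigenvector.

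**Lemma 6.** *Let $\rho$ have a fixed spectrum of rank $k$ and a Haar-random eigenbasis in $\mathbb C^d$. For any channel from $n$ to $m$ copies, the average single-copy output $\bar\omega$ satisfies*

$$\mathbb E\langle e_i|\bar\omega|e_i\rangle\le\frac{n\lambda_i}m+\frac{n+1}{d-k+1}\qquad(i\le k).$$

*Proof.* The input is a random product of eigenvectors. Reveal to the channel the label of each factor and the $k-1$ eigenvectors other than $e_i$. It then holds $j\sim\mathrm{Bin}(n,\lambda_i)$ copies of a Haar-random vector in dimension $d'=d-k+1$. For $j\le m$, the optimal single-copy fidelity of $j\to m$ cloning is [18]

$$\frac jm+\frac{(m-j)(j+1)}{m(j+d')}\le\frac jm+\frac{n+1}{d'}.$$

The last bound is trivial for $j>m$. Average over $j$. ∎

The second term is the cost of separating nearby eigenvalues. It arises even for a single output copy.

**Lemma 7.** *Let $\Pi$ be a Haar-random rank-$R$ projector on $\mathbb C^{2R}$, and let $\rho=((1-\gamma)I+2\gamma\Pi)/(2R)$ with $0<\gamma\le1/50$. If $n\le R^2/(400\gamma^2)$, every channel from $n$ copies to one satisfies $\mathbb E\operatorname{Tr}[\Pi\,\Lambda(\rho^{\otimes n})]<0.65$.*

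*Proof.* By twirling, we may assume that $\Lambda$ measures $\kappa$ and then applies a covariant channel from $V_\kappa$ to $\mathbb C^{2R}$. Pieri's rule is multiplicity free. So this channel is a mixture of channels that embed $V_\kappa$ in $\mathbb C^{2R}\otimes V_\mu$ and discard $V_\mu$, where $\mu=\kappa-\square_j$ may have last entry $-1$. Fix one such embedding. Write $\langle\cdot\rangle$ for expectation in the embedded state $\omega$, and put $z=\langle\Pi\otimes I\rangle$.

Choose an eigenbasis of $\Pi$, and let $J_{ab}$ represent $|a\rangle\langle b|$ on $V_\mu$. For $x$ in the range of $\Pi$ and $y$ in its kernel, let $\hat J=|x\rangle\langle y|\otimes I+I\otimes J_{xy}$ and $A=|y\rangle\langle x|\otimes I$. Since $\omega\propto\pi_\kappa(\rho)$, we have $\omega\hat J=\frac{1+\gamma}{1-\gamma}\hat J\omega$. Hence $\langle[\hat J,A]\rangle=\frac{2\gamma}{1-\gamma}\langle A\hat J\rangle$. Summing over $x$ and $y$ gives

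$$R(2z-1)=\frac{2\gamma}{1-\gamma}\Big(R(1-z)+\langle(I-\Pi)X\Pi\rangle\Big),\qquad X=\sum_{a,b}|b\rangle\langle a|\otimes J_{ab}.$$

The operator $X$ acts on $V_{\mu+\square_i}$ as the scalar $\mu_i-i+1\in[\kappa_{2R}-2R,\kappa_1]$. An off-diagonal block of $X$ has norm at most half the length of this interval. Thus

$$z\le\frac12+\frac\gamma{1-\gamma}\Big(2+\frac{\kappa_1-\kappa_{2R}}{2R}\Big).$$

By fact (b), $\mathbb E(\kappa_1-\kappa_{2R})\le n\gamma/R+4\sqrt n$. So $\mathbb Ez\le\frac12+(0.04+0.00125+0.1)/0.98<0.65$. ∎

**Theorem 2.** *Let $p_0\le1/2$, $\varepsilon\le p_0/100$ and $\delta\le1/10$. Suppose that in every dimension some channel from $n$ to $m$ copies satisfies (3) and the fidelity condition in (4) for all $\rho$ with $p\ge p_0$. Then*

$$n\ge\max\Big\{\Big(1-\delta-\frac\varepsilon{p_0}\Big)\frac m{p_0},\ \frac{R^2}{6400\,\varepsilon^2}\Big\}.$$

*Together with Theorem 1, the optimal number of copies is therefore $\Theta(m/p_0+R^2/\varepsilon^2)$ for all $m$ and $R$.*

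*Proof.* Take $R$ eigenvalues equal to $p_0/R$ and $k'$ eigenvalues equal to $(1-p_0)/k'$, with $k'$ large. By (2), $F(\rho,\sigma)\le p_0\operatorname{Tr}\Pi_R\sigma+R/k'$. Apply (3) and Lemma 6, and let first $d$ and then $k'$ tend to infinity. This gives $p_0-\varepsilon\le p_0(np_0/m+\delta)$, which is the first bound.

For the second, take the state of Lemma 7 with $\gamma=4\varepsilon$. It has $p=(1+\gamma)/2\ge p_0$, and (2) gives $p-F(\rho,\sigma)\ge\gamma(1-\operatorname{Tr}\Pi\sigma)$. If $n\le R^2/(6400\varepsilon^2)$, Lemma 7 applied to one output copy shows that the mean excess loss exceeds $\gamma(0.35-\delta)\ge\varepsilon$. This is a contradiction. ∎

The bound $n=\Omega(R^2/\varepsilon^2)$ also follows from the trace-distance condition alone, provided $m\ge CR^2$ and $\varepsilon\le10^{-3}$. To see this, take $\gamma=20\varepsilon$ and let $x=D_T(\rho,\sigma)-(1-p)$. Let $P$ be a rank-$R$ projector containing the support of $\sigma$. By (2), $\operatorname{Tr}(I-P)\Pi\le Rx/\gamma$. Comparing the spectra of $\rho$ and $\sigma$ gives $\operatorname{Tr}(pP/R-\sigma)_+\le x$. Tomography [5] on $\sigma^{\otimes m}$ returns a rank-$R$ projector $\hat P$ with $\mathbb E\operatorname{Tr}(I-\hat P)\sigma\le0.01$, so $\mathbb E\operatorname{Tr}(I-\hat P)P\le0.022R$. The Hilbert-Schmidt triangle inequality now gives $\mathbb E\operatorname{Tr}\hat P\Pi\ge0.85R$. Preparing $\hat P/R$ thus achieves overlap at least $0.85-\delta>0.65$, and Lemma 7 forces $n>R^2/(400\gamma^2)$.

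### D. Comparison of Hilbert-Schmidt and trace distance

Ref. [2] favors the Hilbert-Schmidt distance because its minimizer is unique. We can now compare the two distances by the cost of producing their minimizers.

Fix a finite spectrum with $\lambda_1>\dots>\lambda_R>\lambda_{R+1}$, and a target state $\sigma_*=\sum_{i\le R}\alpha_i|e_i\rangle\langle e_i|$. Call a rate $c$ *achievable* if there are channels with $m=\lfloor cn\rfloor$ that satisfy (3) with $\delta\to0$ and $\mathbb E\,D_T(\sigma,\sigma_*)\to0$, uniformly in $d$ and in the eigenbasis.

**Theorem 3.** *The supremum of the achievable rates is $c_*=\min_{i\le R}\lambda_i/\alpha_i$.*

*Proof.* Letting $d\to\infty$ in Lemma 6 gives $c\,\alpha_i\le\lambda_i$ for every achievable $c$.

Conversely, Theorem 1 yields $\lfloor(1-7\beta)pn\rfloor$ copies of a state $\sigma$ with $\mathbb E\,F(\rho,\sigma)\to p$. By (2) and the gap, any maximizer of $F$ is supported on $\Pi_R$. There $F(\rho,\sigma)=pF(\tau_R/p,\sigma)$, so the maximizer is $\tau_R/p$. The supports of $\rho$ and $\sigma$ span a space of bounded dimension. Compactness therefore gives $\sigma\to\tau_R/p$ in probability, uniformly in $d$.

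The random purification channel [12] maps copies of any state of rank at most $R$ to equally many copies of one random purification in $\mathbb C^d\otimes\mathbb C^R$. Apply it, and use $\lceil\sqrt n\rceil$ of the ancillas to estimate the ordered Schmidt basis $f_1,\dots,f_R$. Filter every remaining ancilla with the Kraus operator $\sum_i\sqrt{c_*\alpha_i/\lambda_i}\,|f_i\rangle\langle f_i|$.

Given the purification and the estimate, the surviving copies are independent and identical. Their reduced state tends to $\sigma_*$, and the survival probability tends to $c_*/p$. So every rate below $(1-7\beta)c_*$ is achievable, and $\beta$ is arbitrary. ∎

The number $c_*$ is the largest probability with which one can steer $\sigma_*$ from a *known* purification of $\rho$ [19]. Theorem 3 reaches it with no purification and no knowledge of the eigenbasis. For the two distances it gives

$$c_T=p,\qquad c_{HS}=\frac{R\lambda_R}{R\lambda_R+1-p}\le p.$$

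Here $c_T$ is attained by $\tau_R/p$. No other trace-distance minimizer does better, since by (2) they are all supported on $\Pi_R$, and Lemma 6 applies.

For example, take the spectrum $(0.7,0.1,0.05,0.05,0.05,0.05)$ and $R=2$. The Hilbert-Schmidt optimum has eigenvalues $(0.8,0.2)$ and rate $0.5$. The state $\tau_R/p$ has eigenvalues $(0.875,0.125)$ and rate $0.8$. Additive normalization is more expensive because it draws most heavily, in relative terms, on the scarcest principal component.

## IV. Application: Principal component analysis

By (2), the support $P$ of the state in Theorem 1 satisfies $\mathbb E\operatorname{Tr}P\rho\ge p-\varepsilon$. It therefore captures nearly as much weight as the true principal subspace, which is the usual gap-free criterion for PCA.

Following our channel by random purification [12] gives $m$ copies of a single pure state, with $\lceil\log_2R\rceil$ ancilla qubits, whose marginal is $\sigma$. This is the compressed representation envisaged in Ref. [2], obtained without training a circuit.

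More generally, consider any algorithm that uses $m$ copies of a state of rank at most $R$, or of an arbitrary purification of it. Feed it this output. Up to error $e^{-\sqrt n}$, it behaves exactly as it would on copies of a nearly optimal approximation of $\rho$. Its low-rank promise can thus be dropped at the price of $(1+O(\beta))m/p+O_\beta(R^2/\varepsilon^2)$ copies, with no new analysis of the algorithm. For a single input state, this also gives a robust form of random dimension reduction [14].

For $R=1$ and gap $g$, the output is a pure state whose mean infidelity with $e_1$ is at most $\varepsilon/g$. For one output copy at high precision, the protocols of Refs. [9, 10] use fewer inputs than our bound guarantees. For many output copies, their cost per copy scales as $1/(\delta g^2)$ in the worst case, while ours approaches $1/\lambda_1$. The saving is possible because we allow all outputs to share one small deviation from $e_1$.

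## V. Conclusions

We determined the copy complexity of producing a low-rank approximation of an unknown state. It is $\Theta(m/p+R^2/\varepsilon^2)$, with no dependence on the dimension or on a gap. We also found the exact asymptotic rate for every reweighting of nondegenerate principal components, including the Hilbert-Schmidt optimum.

Several questions remain. We counted copies and did not bound the gate complexity of the instrument (7). We did not optimize the dependence on $\beta$, so the second-order term in the yield is open. For the Hilbert-Schmidt distance we determined only the asymptotic rate, and the optimal additive overhead is unknown.
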